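\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}_{\rm val}}
\newcommand{\Ee}{\mathcal{E}_{\rm epi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{Sharp Limits of the Minimax Reformulation\\ for Nonconvex Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax reformulation replaces the inner problem of a bilevel program by a penalty of weight $\alpha$. Its known $1/\alpha$ approximation rate rests on quadratic growth of the inner objective at each fixed hyperparameter, a property that fails on open sets of nonconvex problems. We determine the rates without it. Let the outer and inner objectives have H\"older smoothness $\beta\in[1,2]$ and $s\in[3,4]$, and put $\gamma=\max\{\beta,s-2\}$. Under a condition on the inner objective alone, which we prove to be generic in every dimension, the optimal value is approximated at rate $\alpha^{-\gamma/2}$ and the epigraph of the hyper-objective at rate $\alpha^{-\gamma/(2+\gamma-\beta)}$. This holds for every outer objective, even if the inner minimizers are tied or degenerate. Explicit examples show that both exponents are optimal for all $\beta$ and $s$. In particular, for Lipschitz outer objectives and Lipschitz inner Hessians, the value error is $\Theta(\alpha^{-1/2})$ on an open set of problems. One more inner derivative restores the rate $1/\alpha$ for the value, but even analyticity does not improve the epigraph rate beyond $\alpha^{-2/3}$.
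\end{abstract}

\section{Introduction}

Hyperparameter tuning, data reweighting and meta-learning all choose a parameter $\lambda$ according to the quality of the model that training with $\lambda$ produces. When training can have several optimal outcomes, the standard optimistic formulation is
\begin{equation}\label{P:bi}
L_1^*=\min_{\lambda\in\Lambda}\mathcal L(\lambda),\qquad
\mathcal L(\lambda)=\min_{u\in S(\lambda)}L_1(u,\lambda),\qquad
S(\lambda)=\arg\min_{u\in\R^d}L_2(u,\lambda).
\end{equation}
Here $\Lambda\subset\R^p$, and $L_1$ and $L_2$ are the outer and inner objectives. \citet{wang} replace \eqref{P:bi} by
\begin{equation}\label{P:mm}
\min_{\omega\in\R^d,\ \lambda\in\Lambda}\ \max_{u\in\R^d}\ L_1(\omega,\lambda)+\alpha\bigl(L_2(\omega,\lambda)-L_2(u,\lambda)\bigr)
\end{equation}
and give two approximation theorems. Their Theorem~1 bounds the error in the optimal value by $\mathcal O(\alpha^{-1/r})$ if $L_1$ is Lipschitz and $L_2$ grows with order $r$ in $u$. Their Theorem~2 approximates the whole function $\mathcal L$ to within $\mathcal O(1/\alpha)$ if both objectives are smooth and $L_2$ is strongly convex in $u$. They regard the growth condition as mild, and they apply the method to neural networks. For nonconvex inner problems, three difficulties arise.
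\begin{enumerate}
\item Two distant minimizers can tie. Near a tie, an almost optimal model may be far from $S(\lambda)$.
\item Varying $\lambda$ can make a minimizer degenerate, and small perturbations of $L_2$ do not prevent this.
\item The function $\mathcal L$ can jump, so no continuous surrogate approximates it uniformly.
\end{enumerate}
We ask how far the two theorems extend in spite of these difficulties. The answer comes from one change of viewpoint:
\begin{center}
\textit{Measure the distance to inner optimality in the model and the hyperparameter jointly.}
\end{center}
In the joint variables, a generic smooth inner objective has quadratic growth everywhere, including at minimizers that are flat in $u$. The rates are then determined by smoothness alone.

\textbf{Related work.} Problem \eqref{P:mm} penalizes the value-function constraint studied by \citet{yezhu}. For strongly convex inner problems it underlies the first-order method of \citet{kwon23}. The stochastic complexity $\epsilon^{-6}$, obtained up to a logarithm by \citet{wang} among others, is now known to be optimal \citep{gu,pan}. Our subject is the approximation error.

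The closest rate is due to \citet{shen}, who obtain value error $\mathcal O(1/\alpha)$ when $L_2(\cdot,\lambda)$ has quadratic growth uniformly in $\lambda$. \citet{kwon24} and \citet{cxz} approximate $\mathcal L$ and its gradient under error bounds or Polyak--\L ojasiewicz (PL) inequalities in $u$. H\"olderian error bounds are used for simple bilevel problems by \citet{csjw} and in \citep{sharp}. All these works assume the growth property. Some assumption is needed, since smooth bilevel programs can encode arbitrary lower semicontinuous functions \citep{bolte24}.

The study of generic bilevel problems goes back to \citet{mirrlees}. \citet{js} describe the generic feasible set for $p=1$ and explain the singularities that obstruct such a description for larger $p$. Also for $p=1$, \citet{ke} prove generic partial calmness of a program that keeps the inner stationarity equations as constraints. \citet{bolte25} assume that all inner critical points are nondegenerate for all $\lambda$. They show that this property is not dense, and point out that bilevel programming lacks a generic qualification condition. Our condition is generic for all $p$ and $d$, and its proof needs no classification of singularities.

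\subsection{Contributions}
\begin{itemize}
\item We construct open sets of inner objectives on which the reformulation converges no faster than the rates in Table~\ref{tab}. For Lipschitz outer objectives, the value bound $\alpha^{-1/2}$ and the epigraph bounds also survive perturbation of $L_1$.
\item We prove matching upper bounds for every outer objective and every \emph{regular} inner objective. Regularity is an inequality between two moments of the inner minimizers and the gradient of the penalty. It holds almost surely after a small random perturbation of any smooth training loss.
\item We derive a joint \L ojasiewicz inequality for the penalty, and a joint error bound with optimal exponent. With four derivatives these are a PL inequality and quadratic growth.
\end{itemize}
To our knowledge, these are the first sharp rates for \eqref{P:mm} that cover a dense set of smooth nonconvex inner problems in arbitrary dimension.

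\begin{table}[ht]
\centering
\caption{Exact worst-case rates for regular inner objectives (Theorems~\ref{thm:up} and~\ref{thm:low}).}\label{tab}
\begin{tabular}{llcc}
\toprule
Outer objective & Inner objective & Optimal value & Epigraph\\
\midrule
Lipschitz & Lipschitz Hessian & $\alpha^{-1/2}$ & $\alpha^{-1/2}$\\
Lipschitz & Lipschitz third derivative, or smoother & $\alpha^{-1}$ & $\alpha^{-2/3}$\\
Lipschitz gradient & Lipschitz Hessian, or smoother & $\alpha^{-1}$ & $\alpha^{-1}$\\
Order $\beta$ & Order $s$, with $\gamma=\max\{\beta,s-2\}$ & $\alpha^{-\gamma/2}$ & $\alpha^{-\gamma/(2+\gamma-\beta)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem and Main Results}\label{sec:main}

For $r\ge1$ put $m=\lceil r\rceil-1$. Let $\Hol^r$ be the class of $C^m$ functions on $\R^{d+p}$ whose $m$th derivative is locally $(r-m)$-H\"older. Thus $\Hol^1$, $\Hol^2$ and $\Hol^3$ require the function, its gradient and its Hessian, respectively, to be locally Lipschitz. We write $\|P\|_r$ for the maximum of the sup norms of $P,DP,\dots,D^mP$ and the global H\"older constant of $D^mP$. Derivatives are measured in operator norm, and $\nabla$ is the gradient in all $d+p$ variables. We call $L_2$ \emph{superlinear} if $\min_{\lambda\in\Lambda}L_2(u,\lambda)/\|u\|\to\infty$ as $\|u\|\to\infty$. A nonnegative loss with positive weight decay is an example.

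\begin{assumption}\label{ass}
The set $\Lambda$ is a nonempty compact convex polytope, and
\begin{itemize}
\item[(1)] $L_1\in\Hol^\beta$ with $\beta\in[1,2]$, and $L_1(u,\lambda)/(1+\|u\|)$ is bounded below on $\R^d\times\Lambda$;
\item[(2)] $L_2\in\Hol^s$ with $s\in[3,4]$, and $L_2$ is superlinear.
\end{itemize}
\end{assumption}

For $z=(\omega,\lambda)\in\R^d\times\Lambda$ define
\[
g(z)=L_2(z)-\min_uL_2(u,\lambda),\qquad \Phi^\alpha(z)=L_1(z)+\alpha g(z),\qquad \Gamma^\alpha(\lambda)=\min_\omega\Phi^\alpha(\omega,\lambda).
\]
The feasible set $\M=\{g=0\}$ is compact, and \eqref{P:mm} is the minimization of $\Phi^\alpha$. Note that $\Gamma^\alpha\le\mathcal L$. We study the errors
\[
\Ev(\alpha)=L_1^*-\min\Phi^\alpha,\qquad
\Ee(\alpha)=\sup_{\lambda\in\Lambda}\dist\bigl((\lambda,\Gamma^\alpha(\lambda)),\,\epi\mathcal L\bigr).
\]
The second is the Hausdorff distance between the epigraphs of $\Gamma^\alpha$ and $\mathcal L$, a standard way to compare functions that may jump \citep{aw}. If $\mathcal L$ is Lipschitz, it is equivalent to $\sup|\mathcal L-\Gamma^\alpha|$.

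Call $(U,n)$ \emph{admissible} at $z$ if $U$ is a random vector with at most $p+1$ values, all in $S(\lambda)$, and $n$ lies in the normal cone $N_\Lambda(\lambda)$. To such a pair we attach
\begin{equation}\label{eq:w}
w=\nabla L_2(\omega,\lambda)-\E\,\nabla L_2(U,\lambda)+(0,n),\qquad
\rho=\|\E(U-\omega)\|+\E\|U-\omega\|^2.
\end{equation}
Apart from $n$, the vector $w$ is the gradient of the penalty term when the maximizing player uses the mixed best response $U$. Its first block is $\nabla_uL_2(z)$, because $\nabla_uL_2$ vanishes on $\M$.

\begin{defi}\label{def:reg}
The inner objective $L_2$ is \emph{regular} if there are $C_0,\delta_0>0$ such that $\rho\le C_0\|w\|$ for every $z$ with $g(z)\le\delta_0$ and every admissible pair at $z$.
\end{defi}

Uniformly strongly convex objectives are regular. For a different mechanism, suppose that two blocks $(a,b)$ of $\lambda$ enter $L_2$ only through a regularizer $\frac a2\|u\|^2+\langle b,u\rangle$. At an interior point of $\Lambda$ the corresponding blocks of $w$ are
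\[
w_b=-\E(U-\omega),\qquad w_a=-\langle\omega,\E(U-\omega)\rangle-\tfrac12\E\|U-\omega\|^2 .
\]
There $\rho\le(3+2\|\omega\|)\|w\|$, whatever the training loss is. The first theorem shows that no such structure is needed.

\begin{thm}[Regularity is generic]\label{thm:gen}
Let $d,p\ge1$ and let $\Lambda$ be as in Assumption~\ref{ass}.
\begin{itemize}
\item[(1)] If $L_2$ is $C^\infty$ and superlinear, then $L_2(u,\lambda)+e^{-\|u\|^2}q(u)$ is regular for Lebesgue almost every polynomial $q$ of degree at most $p+3$.
\item[(2)] For each integer $r\ge3$, the regular objectives contain an open dense subset of the superlinear $C^r$ functions, in the topology of uniform convergence of derivatives up to order $r$.
\end{itemize}
\end{thm}

The perturbation in (1) does not involve $\lambda$. It leaves unchanged the way in which weight decay or sample weights enter the problem.

\begin{thm}[Approximation rates]\label{thm:up}
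Let Assumption~\ref{ass} hold and let $L_2$ be regular. Put
\[
\gamma=\max\{\beta,s-2\},\qquad \theta=\frac{\gamma}{2+\gamma-\beta}.
\]
There is a constant $C$ such that, for all $\alpha\ge1$ and every minimizer $\hat z$ of $\Phi^\alpha$,
\begin{itemize}
\item[(1)] $g(\hat z)\le C\alpha^{-1-\gamma/2}$;
\item[(2)] $0\le\Ev(\alpha)\le L_1^*-L_1(\hat z)\le C\alpha^{-\gamma/2}$;
\item[(3)] $\Ee(\alpha)\le C\alpha^{-\theta}$.
\end{itemize}
\end{thm}

\begin{cor}[Joint growth]\label{cor}
If $L_2$ is as in Theorem~\ref{thm:up}, then $\dist(z,\M)\le Cg(z)^{1-2/s}$ whenever $g(z)\le1$. In particular, a generic $C^4$ inner objective satisfies $\dist(z,\M)^2\le Cg(z)$ on this set.
\end{cor}

\textbf{Comparison with existing guarantees.} These results require no convexity, uniqueness or nondegeneracy, and no genericity of $L_1$. The exponents do not depend on $d$, on $p$, or on how flat the inner minimizers are. Regularity cannot be omitted: for $L_2=u^{2m}$ and $L_1=u$, the value error has order $\alpha^{-1/(2m-1)}$. Section~\ref{sec:low} shows that the exponents cannot be improved.

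\section{Preliminaries and Theoretical Analysis}\label{sec:an}

This section gives the estimates behind Theorem~\ref{thm:up}, under its hypotheses. Their proofs are in Appendix~\ref{app:up}. The letter $C$ denotes constants that may depend on the problem but not on $\alpha$ or $z$.

For $\alpha\ge1$, call $z=(\omega,\lambda)$ an \emph{$\alpha$-response} if $\omega$ minimizes $\Phi^\alpha(\cdot,\lambda)$. Every response satisfies $L_1+g\le L_1+\alpha g\le\max_{\M}L_1$. Hence all responses lie in one compact set $K\supset\M$ and satisfy $g\le C/\alpha$. Fix $\alpha_0\ge1$ such that $g\le\delta_0$ at all $\alpha$-responses with $\alpha\ge\alpha_0$. Let $\ell$ be a Lipschitz constant of $L_1$ on an open ball containing $K$.

\subsection{Estimates for a Fixed Penalty}

Let $\sigma(z)$ be the infimum of $\|w\|$ over the admissible pairs at $z$. The first lemma says that $g$ can be decreased at this rate.

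\begin{lem}\label{lem:desc}
The infimum is attained. There is $\xi\in\R^{d+p}$ with $\|\xi\|\le1$ such that $z+t\xi\in\R^d\times\Lambda$ for small $t>0$ and
$g(z+t\xi)\le g(z)-t\sigma(z)+o(t)$.
\end{lem}

A convex function with $\phi(0)=0$ satisfies $\phi(h)\le h\phi'(h)$. The next lemma recovers this inequality, with a small error, from nonnegativity and smoothness. Its proof combines the derivative estimate of \citet{glaeser} with a case distinction on the second derivative, as in \citet{fp}.

\begin{lem}\label{lem:1d}
Let $s\in[3,4]$, $m=\lceil s\rceil-1$ and $h,M>0$. Suppose that $\phi:[-4h,4h]\to[0,\infty)$ is $C^m$, that $\phi(0)=0$, and that $\phi^{(m)}$ is $(s-m)$-H\"older with constant $M$. Then
\[
\phi(h)\le h\phi'(h)+78\,M^{2/s}h^2\phi(h)^{1-2/s}.
\]
\end{lem}

We apply it along the line from $U$ to $\omega$ and take expectations. The two terms on the right then produce exactly the two moments in $\rho$.

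\begin{prop}[Joint \L ojasiewicz inequality]\label{prop:pl}
If $g(z)\le\delta_0$, then $g(z)\le C\sigma(z)^{s/2}$.
\end{prop}

At a response, smoothness of the outer objective gives a second estimate.

\begin{prop}\label{prop:resp}
If $\alpha\ge\alpha_0$ and $z$ is an $\alpha$-response, then
\[
g(z)\le C\alpha^{-1}\sigma(z)^{\beta/2}\qquad\text{and}\qquad g(z)\le C_1\alpha^{-\theta}\bigl(\sigma(z)+\alpha^{-1}\bigr),
\]
where $C_1$ is independent of $\alpha$ and $z$.
\end{prop}

\subsection{Estimates for an Increasing Penalty}

The multi-stage method of \citet{wang} increases the penalty gradually. We use the same process as a proof device, and bound how far the minimum and the epigraph can move while $\alpha$ increases to infinity.

\begin{prop}\label{prop:move}
Let $\alpha\ge\alpha_0$.
\begin{itemize}
\item[(1)] Every minimizer $\hat z$ of $\Phi^\alpha$ satisfies $\min\Phi^{2\alpha}-\min\Phi^\alpha\le\alpha g(\hat z)\le C\alpha^{-\gamma/2}$.
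\item[(2)] For all $\tau\ge\alpha$ and $x\in\epi\Gamma^\alpha$, we have $\dist(x,\epi\Gamma^\tau)\le C\alpha^{-\theta}$, with $C$ independent of $\tau$ and $x$.
\end{itemize}
\end{prop}

\section{Hard Instances}\label{sec:low}

The instances have one model parameter and three hyperparameters. They are H\"older versions of the classical cusp catastrophe. Put $c_0=1/100$ and $\lambda=(a,b,c)\in\Lambda=[-1,1]^2\times[-c_0,c_0]$. For $\gamma\in[1,2]$, let $\mathcal U_\gamma$ consist of all functions
\begin{equation}\label{eq:fam}
L_2(u,\lambda)=\frac{|u|^{2+\gamma}}{2+\gamma}+\frac a2u^2+bu+c\sin u+P(u,\lambda),\qquad \|P\|_{2+\gamma}<c_0 .
\end{equation}
This is an open ball for $\|\cdot\|_{2+\gamma}$. Write $H=\partial_u^2L_2$ for the curvature of the inner objective. Then $H\in\Hol^\gamma$, and $H$ is bounded below on $\R\times\Lambda$.

\begin{thm}[Lower bounds]\label{thm:low}
Let $1\le\beta\le\gamma\le2$ and $\theta=\gamma/(2+\gamma-\beta)$. Every $L_2\in\mathcal U_\gamma$ is regular, and the following hold for all $\alpha\ge1$.
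\begin{itemize}
\item[(1)] If $L_1=H$, then $\Ev(\alpha)\ge\alpha^{-\gamma/2}/16$.
\item[(2)] If $L_1=|u|^\beta$, then $\Ee(\alpha)\ge2^{-11}\alpha^{-\theta}$. For $\beta=1$, the same bound holds for $L_1=2|u|+R$ with any $1$-Lipschitz $R$.
\item[(3)] If $\gamma=1$, then $\Ev(\alpha)\ge\alpha^{-1/2}/16$ for $L_1=H+|u|+R$ with any $c_0$-Lipschitz $R$.
\end{itemize}
\end{thm}

Given $\beta$ and $s$, take $\gamma=\max\{\beta,s-2\}$. Then $\mathcal U_\gamma\subset\Hol^s$ and $H,|u|^\beta\in\Hol^\beta$, so both approximation rates in Theorem~\ref{thm:up} are attained. The outer objective in (1) asks for the hyperparameter whose trained model is flattest. Part (3) gives an open set of \emph{pairs} $(L_1,L_2)$. It combines the outer smoothness of Theorem~1 of \citet{wang} with the inner smoothness of their Assumption~1. In that class, no genericity assumption can give a rate better than $\alpha^{-1/2}$.

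The mechanism is that the penalized problem can place $\omega$ at a local \emph{maximum} of the inner objective at very little cost.

\begin{lem}\label{lem:test}
Let $L_2\in\mathcal U_\gamma$ and $0\le t\le1/2$. There is $\lambda_t\in\Lambda$ with $\partial_uL_2(0,\lambda_t)=0$ and $H(0,\lambda_t)=-t$ such that
\[
|u|^\gamma\le H(u,\lambda_t)+t\le4|u|^\gamma\quad\text{for all }u,\qquad g(0,\lambda_t)\le4t^{1+2/\gamma}.
\]
If $\gamma=1$, the coordinate $c$ of $\lambda_t$ can be prescribed arbitrarily in $[-c_0,c_0]$.
\end{lem}

\begin{rem}
Since $H$ is locally Lipschitz and nonnegative on $\M$, the point $(0,\lambda_t)$ is at distance $\Omega(t)$ from $\M$. So the exponent in Corollary~\ref{cor} is optimal for every member of $\mathcal U_{s-2}$. Taking $t=0$ shows that every member has a minimizer with growth of order exactly $|u|^s$. Thus quadratic growth in $u$ fails throughout the family. For $s=4$, a growth condition valid for all $\lambda$ would need $r\ge4$, and the bound $\alpha^{-1/r}$ would be at best $\alpha^{-1/4}$. The true worst-case rate is $\alpha^{-1}$.
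\end{rem}

\section{Conclusion}

The minimax reformulation approximates generic nonconvex bilevel problems at rates fixed by the smoothness of the two objectives, and we have determined these rates exactly. A smooth outer objective gives $1/\alpha$ for both the value and the epigraph. A Lipschitz outer objective can force $\alpha^{-1/2}$ or $\alpha^{-2/3}$ on open sets of problems.

The results concern the reformulation, and do not give an efficient method for its nonconcave inner maximization. The constants depend on the problem, and Theorem~\ref{thm:gen} does not quantify them. Regularity can also fail for objectives with continuous symmetries, where an assumed growth condition may still apply. Tail bounds for $C_0$ under random perturbations, and the case of constrained inner problems, are left open.

\appendix

\section{Proof of Theorem~\ref{thm:gen}}

We first show that a failure of regularity produces a linear relation among derivatives of the inner objective. We then exclude such relations by transversality.

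Let $L$ be $C^3$ and superlinear. An \emph{abnormal multiplier} of $L$ consists of a point $\lambda\in\Lambda$, distinct global minimizers $u_0,\dots,u_k$ of $L(\cdot,\lambda)$ with $0\le k\le p+1$, and a nonzero triple $(v,Q,\mu)\in\R^d\times\mathrm{Sym}_d\times\R^k$ such that
\begin{equation}\label{eq:abn}
\nabla_u^2L(u_0,\lambda)\,Q=0,\qquad \mathcal A\bigl[\nabla L(\cdot,\lambda)\bigr]\in\{0\}\times N_\Lambda(\lambda).
\end{equation}
Here $\mathcal A$ acts on each component by
\[
\mathcal A\phi=\langle v,\nabla_u\phi(u_0)\rangle+\tfrac12\langle Q,\nabla_u^2\phi(u_0)\rangle+\sum_{j=1}^k\mu_j\bigl(\phi(u_j)-\phi(u_0)\bigr).
\]
This decomposition into drift, diffusion and jumps is borrowed from the theory of Markov generators \citep{courrege}.

\begin{lem}\label{lem:lim}
If $L$ has no abnormal multiplier, then $L+P$ is regular for every $C^3$ function $P$ whose derivatives of orders $0$ to $3$ are uniformly small enough.
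\end{lem}

\begin{proof}
Suppose not. Then there are nonregular objectives $L^m=L+P_m$ with $P_m\to0$ uniformly in $C^3$. For each of them, choose a point $(\omega_m,\lambda_m)$ with gap at most $1/m$ and an admissible pair $(U_m,n_m)$ such that $\rho_m>m\|w_m\|$. In particular $\rho_m>0$. Let $U_m$ take the value $u_m^i$ with probability $\pi_m^i$ for $i=0,\dots,p$, and put $h_m^i=u_m^i-\omega_m$.

By superlinearity all these points are bounded. Pass to a subsequence along which $\lambda_m\to\lambda$, $\omega_m\to u_0$ and $u_m^i\to u^i$. The points $u_0$ and $u^i$ minimize $L(\cdot,\lambda)$. Let $I=\{i:u^i=u_0\}$ and define
\[
v_m=\frac1{\rho_m}\sum_{i\in I}\pi_m^ih_m^i,\qquad
Q_m=\frac1{\rho_m}\sum_{i\in I}\pi_m^ih_m^i(h_m^i)^\top,\qquad
\mu_m^i=\frac{\pi_m^i}{\rho_m}\quad(i\notin I).
\]
The inequality $\sum_i\pi_m^i\|h_m^i\|^2\le\rho_m$ shows that $Q_m$ and the $\mu_m^i$ are bounded. Then $\|\sum_i\pi_m^ih_m^i\|\le\rho_m$ shows that $v_m$ is bounded. Along a further subsequence, all of them converge. List the distinct limits $u^i$ with $i\notin I$ as $u_1,\dots,u_k$, adding the weights of equal points. This gives a triple $(v,Q,\mu)$ with $k\le p+1$. The triple is nonzero, because dividing the definition of $\rho_m$ by $\rho_m$ and taking limits gives
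\[
1=\Bigl\|v+\sum_j\mu_j(u_j-u_0)\Bigr\|+\operatorname{tr}Q+\sum_j\mu_j\|u_j-u_0\|^2 .
\]

The functions $\phi_m=\nabla L^m(\cdot,\lambda_m)$ converge to $\phi=\nabla L(\cdot,\lambda)$ in $C^2$ on compact sets. For $i\in I$, expand $\phi_m(u_m^i)$ to second order at $\omega_m$. The remainders have weighted sum $o(\rho_m)$, so
\[
\rho_m^{-1}\bigl(\E\phi_m(U_m)-\phi_m(\omega_m)\bigr)\longrightarrow\mathcal A\phi .
\]
Since $w_m/\rho_m\to0$, we get $(0,n_m/\rho_m)\to\mathcal A\phi$. The normal cone has closed graph, which proves the second condition in \eqref{eq:abn}.

Finally, put $H_0=\nabla_u^2L(u_0,\lambda)$. For $i\in I$,
\[
0=\nabla_uL^m(u_m^i,\lambda_m)=\nabla_uL^m(\omega_m,\lambda_m)+H_0h_m^i+o(\|h_m^i\|).
\]
The first term on the right is a block of $w_m$, so its norm is at most $\rho_m$. Multiply by $\pi_m^i(h_m^i)^\top/\rho_m$ and sum over $I$. This gives $\|H_0Q_m\|\le\sum_{i\in I}\pi_m^i\|h_m^i\|+o(1)\to0$. Thus $H_0Q=0$, and $L$ has an abnormal multiplier, a contradiction.
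\end{proof}

We use the parametric transversality theorem \citep[Chapter~2, \S3]{gp} in the following form. Let $X$ be a smooth manifold, let $\mathcal P$ and $Y$ be finite-dimensional vector spaces, and let $W\subset Y$ be a submanifold. Suppose that $(x,P)\mapsto J_P(x)$ is a smooth submersion from $X\times\mathcal P$ to $Y$. Then, for almost every $P$,
\begin{equation}\label{eq:trans}
\operatorname{im}DJ_P(x)+T_{J_P(x)}W=Y\qquad\text{whenever }J_P(x)\in W.
\end{equation}

\begin{lem}\label{lem:trans}
Let $L_2$ be $C^\infty$ and superlinear, and let $\mathcal P=\{e^{-\|u\|^2}q(u):\deg q\le p+3\}$. For almost every $P\in\mathcal P$, the function $L=L_2+P$ has no abnormal multiplier.
\end{lem}

\begin{proof}
Fix $0\le k\le p+1$, a rank $0\le r\le d$, and a nonempty face $F$ of $\Lambda$, possibly $\Lambda$ itself. Let $X$ be the manifold of tuples $x=(u_0,\dots,u_k,\lambda)$ with distinct $u_j$ and with $\lambda$ in the relative interior of $F$. Put $Y=\R^d\times\mathrm{Sym}_d\times\R^k$ and
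\[
J_P(x)=\Bigl(\nabla_uL(u_0,\lambda),\ \nabla_u^2L(u_0,\lambda),\ \bigl(L(u_j,\lambda)-L(u_0,\lambda)\bigr)_{j=1}^k\Bigr).
\]
Let $W=\{0\}\times\{B\in\mathrm{Sym}_d:\operatorname{rank}B=r\}\times\{0\}$.

For fixed $x$, the affine map $P\mapsto J_P(x)$ is onto. Indeed, polynomials $q$ of degree at most two give $P$ any prescribed gradient and Hessian at $u_0$. For $j\ge1$, the polynomial
\[
\langle u-u_0,u_j-u_0\rangle^3\prod_{i\ne0,j}\langle u-u_i,u_j-u_i\rangle
\]
has degree $k+2\le p+3$ and changes only the $j$th value difference. Hence \eqref{eq:trans} holds for almost every $P$, simultaneously for the finitely many choices of $(k,r,F)$.

Take such a $P$ and suppose that $L$ has an abnormal multiplier. Its points form a tuple $x$ with $J_P(x)\in W$ for one choice of $(k,r,F)$. Consider the nonzero linear functional
\[
f(y_1,B,y_2)=\langle v,y_1\rangle+\tfrac12\langle Q,B\rangle+\langle\mu,y_2\rangle
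\]
on $Y$. The tangent vectors to the symmetric matrices of rank $r$ at $H_0=\nabla_u^2L(u_0,\lambda)$ have the form $EH_0+H_0E^\top$. Since $H_0Q=0$, the functional $f$ vanishes on $T_{J_P(x)}W$.

Now differentiate $f\circ J_P$ at $x$, using $\nabla_uL(u_j,\lambda)=0$ for all $j$. The derivative in $u_j$ for $j\ge1$ is $\mu_j\nabla_uL(u_j,\lambda)=0$. The derivative in $u_0$ is $\mathcal A[\nabla_uL]$, which is zero by \eqref{eq:abn}. The derivative in $\lambda$ is $\mathcal A[\nabla_\lambda L]\in N_\Lambda(\lambda)$, which is orthogonal to the directions of $F$. So $f$ also vanishes on $\operatorname{im}DJ_P(x)$, contradicting \eqref{eq:trans}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Claim (1) follows from the two lemmas. For claim (2), recall that a $C^r$ function on a Euclidean space can be approximated by $C^\infty$ functions uniformly with its derivatives up to order $r$ \citep[Chapter~2]{hirsch}. Such an approximation preserves superlinearity. Elements of $\mathcal P$ have bounded derivatives of every order, so Lemma~\ref{lem:trans} shows that the objectives without abnormal multipliers are dense. By Lemma~\ref{lem:lim}, each of them has a neighborhood of regular objectives.
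\end{proof}

\section{Proofs for Section~\ref{sec:an} and Theorem~\ref{thm:up}}\label{app:up}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
The vectors $\nabla L_2(u,\lambda)$ with $u\in S(\lambda)$ form a compact subset of $\{0\}\times\R^p$. By Carath\'eodory's theorem, the vectors $w$ in \eqref{eq:w} form exactly the closed convex set
\[
\mathcal W=\nabla L_2(z)-\operatorname{conv}\{\nabla L_2(u,\lambda):u\in S(\lambda)\}+\{0\}\times N_\Lambda(\lambda).
\]
Let $w^*$ be its element of least norm. If $w^*=0$, take $\xi=0$. Otherwise take $\xi=-w^*/\|w^*\|$, so that $\langle w,\xi\rangle\le-\sigma(z)$ for all $w\in\mathcal W$. Since $N_\Lambda(\lambda)$ is a cone, this forces $\langle(0,n),\xi\rangle\le0$ for all $n\in N_\Lambda(\lambda)$. The second block of $\xi$ is therefore in the tangent cone of the polytope $\Lambda$, and so is a feasible direction.

Danskin's theorem \citep{danskin} states that the directional derivative of the maximum of a jointly $C^1$ function over a compact index set is the largest directional derivative among the maximizing indices. Apply it on a closed ball containing all the sets $S(\lambda')$, $\lambda'\in\Lambda$. It gives
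\[
g'(z;\xi)=\max_{u\in S(\lambda)}\langle\nabla L_2(z)-\nabla L_2(u,\lambda),\xi\rangle\le-\sigma(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
Replacing $\phi(t)$ by $\phi(ht)/(Mh^s)$, we may assume $h=M=1$. Since $0$ is a minimizer, Taylor's theorem gives
\[
\phi(t)=At^2+Bt^3+R(t),\qquad A\ge0,\qquad |R^{(j)}(t)|\le|t|^{s-j}\quad(j=0,1,2),
\]
with $B=0$ if $s=3$. From $\phi(\pm4)\ge0$ we obtain $|B|\le A/4+4$. Therefore
\[
\phi(1)-\phi'(1)=-A-2B+R(1)-R'(1)\le10-A/2 .
\]
Put $y=\phi(1)$. The last inequality proves the claim if $A\ge20$ or $y\ge1$. If $y=0$, then $\phi'(1)=0$ and the claim is again true.

In the remaining case $A<20$, $|B|\le9$ and $0<y<1$. On $[0,2]$ we have $|\phi''|\le40+108+4=152$. Hence
\[
0\le\phi(1+\sqrt y)\le y+\sqrt y\,\phi'(1)+76y ,
\]
so $-\phi'(1)\le77\sqrt y$. Since $1-2/s\le1/2$, we conclude that $\phi(1)-\phi'(1)\le78\sqrt y\le78y^{1-2/s}$.
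\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pl}]
Write $g=g(z)$ and $\sigma=\sigma(z)$. As $g\le\delta_0$, we may assume $g>0$ and $\sigma\le1$. For $u\in S(\lambda)$, put $h=\|\omega-u\|>0$ and apply Lemma~\ref{lem:1d} to $\phi(t)=g(u+t(\omega-u)/h,\lambda)$. All the segments involved lie in one compact set, so a single constant $M$ serves for all of them. Thus
\[
g\le\langle\nabla_uL_2(z),\omega-u\rangle+C\|\omega-u\|^2g^{1-2/s}.
\]
Choose an admissible pair with $\|w\|=\sigma$, set $u=U$, and take expectations. We have $\|\nabla_uL_2(z)\|\le\sigma$, and $\rho\le C_0\sigma$ by regularity. Hence
\[
g\le C_0\sigma^2+C\sigma g^{1-2/s}.
\]
One of the two terms is at least $g/2$. Either case gives $g\le C\sigma^{s/2}$, because $\sigma\le1$ and $s\le4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resp}]
Choose an admissible pair with $\|w\|=\sigma$. Since $z$ is a response, $L_1(z)+\alpha g\le L_1(U,\lambda)$. By Lipschitz continuity if $\beta=1$, and by Taylor's theorem if $\beta>1$,
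\[
\alpha g\le C\bigl(\|\E(U-\omega)\|+\E\|U-\omega\|^\beta\bigr)\le C(\rho+\rho^{\beta/2}).
\]
The last step uses Jensen's inequality. On $K$ the quantity $\rho$ is bounded, and $\rho\le C_0\sigma$. This proves the first estimate.

If $\gamma=\beta$, then $\theta=\beta/2$, and the second estimate follows from
\[
\alpha^{-1}\sigma^\theta=\alpha^{-\theta}\sigma^\theta(\alpha^{-1})^{1-\theta}\le\alpha^{-\theta}(\sigma+\alpha^{-1}).
\]
If $\gamma=s-2$, then $\theta=(s-2)/(s-\beta)\in(0,1]$. Combining the first estimate with Proposition~\ref{prop:pl} gives
\[
g\le C(\alpha^{-1}\sigma^{\beta/2})^\theta(\sigma^{s/2})^{1-\theta}=C\alpha^{-\theta}\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:move}]
\textbf{Claim (1).} Moving from $\hat z$ along the direction of Lemma~\ref{lem:desc} cannot decrease $\Phi^\alpha$. Hence $\sigma(\hat z)\le\ell/\alpha$. Propositions~\ref{prop:pl} and~\ref{prop:resp} now give
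\[
g(\hat z)\le C\min\{\alpha^{-s/2},\alpha^{-1-\beta/2}\}=C\alpha^{-1-\gamma/2}.
\]
Also $\min\Phi^{2\alpha}\le\Phi^{2\alpha}(\hat z)=\min\Phi^\alpha+\alpha g(\hat z)$.

\textbf{Claim (2).} Put $\delta(\tau)=\dist(x,\epi\Gamma^\tau)$, so that $\delta(\alpha)=0$. Each $\Gamma^\tau$ is continuous, and
$0\le\Gamma^{\tau'}-\Gamma^\tau\le(\tau'-\tau)\max_Kg$ for $\tau'\ge\tau$. So the distance is attained, and $\delta$ is Lipschitz.

Fix $\tau\ge\alpha$. Let $(\lambda,y)\in\epi\Gamma^\tau$ be a point nearest to $x$, and let $z=(\omega,\lambda)$ be a $\tau$-response. Take $\xi$ from Lemma~\ref{lem:desc}, and put $\eta=C_1\tau^{-1-\theta}$. Proposition~\ref{prop:resp} says that $g(z)\le\eta(\tau\sigma(z)+1)$. Therefore, as $t\downarrow0$,
\begin{align*}
\Phi^{\tau+t}(z+t\eta\xi)&\le\Phi^\tau(z)+t\bigl(\eta\ell+g(z)-\tau\eta\sigma(z)\bigr)+o(t)\\
&\le y+t\eta(\ell+1)+o(t).
\end{align*}
The hyperparameter has moved by at most $t\eta$. Hence $\delta(\tau+t)\le\delta(\tau)+t\eta(\ell+2)+o(t)$. It follows that $\delta'(\tau)\le C_1(\ell+2)\tau^{-1-\theta}$ almost everywhere. Integrating from $\alpha$ proves the claim.
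\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
All the quantities in the theorem are bounded for $1\le\alpha\le\alpha_0$, so we may assume $\alpha\ge\alpha_0$. Claim (1) is contained in Proposition~\ref{prop:move}(1). For the other claims, note that $\tau$-responses lie in $K$ and have gap at most $C/\tau$. Their cluster points as $\tau\to\infty$ therefore belong to $\M$.

\textbf{Claim (2).} A minimizer $\hat z_\tau$ of $\Phi^\tau$ satisfies $L_1(\hat z_\tau)\le\min\Phi^\tau\le L_1^*$. Taking cluster points shows that $\min\Phi^\tau\to L_1^*$. Summing Proposition~\ref{prop:move}(1) over the penalties $2^i\alpha$ gives
\[
\Ev(\alpha)\le C\sum_{i\ge0}(2^i\alpha)^{-\gamma/2}\le C\alpha^{-\gamma/2}.
\]
The identity $L_1^*-L_1(\hat z)=\Ev(\alpha)+\alpha g(\hat z)$ and claim (1) finish the proof.

\textbf{Claim (3).} Fix $x\in\epi\Gamma^\alpha$. For each $\tau\ge\alpha$, Proposition~\ref{prop:move}(2) supplies $(\lambda_\tau,y_\tau)\in\epi\Gamma^\tau$ within $C\alpha^{-\theta}$ of $x$. A $\tau$-response $(\omega_\tau,\lambda_\tau)$ satisfies $L_1(\omega_\tau,\lambda_\tau)\le y_\tau$. Let $(u,\lambda,y)$ be a cluster point of $(\omega_\tau,\lambda_\tau,y_\tau)$. Then $(u,\lambda)\in\M$ and $\mathcal L(\lambda)\le L_1(u,\lambda)\le y$. So $(\lambda,y)$ is a point of $\epi\mathcal L$ within $C\alpha^{-\theta}$ of $x$.
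\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:up}(2) with $L_1=-\dist(\cdot,\M)$ and $\beta=1$. Then $L_1^*=0$ and $\gamma=s-2$. Hence $\dist(z,\M)\le\alpha g(z)+C\alpha^{1-s/2}$ for all $z$ and all $\alpha\ge1$. For $0<g(z)\le1$, choose $\alpha=g(z)^{-2/s}$.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}

Write $\tilde P=c\sin u+P$. On $\R\times\Lambda$, the functions $\tilde P$, $\tilde P_u$ and $\tilde P_{uu}$ are bounded by $2c_0$ in absolute value, and
\begin{equation}\label{eq:der}
\partial_uL_2=u(|u|^\gamma+a)+b+\tilde P_u,\qquad H=(1+\gamma)|u|^\gamma+a+\tilde P_{uu}.
\end{equation}
The function $H$ is $2$-Lipschitz in $\lambda$. On $\M$ we have $H\ge0$. Stationarity gives $|u|^{1+\gamma}\le|u|+1+2c_0$ there, so $|u|<2$ on $\M$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $\gamma>1$, the continuous map
\[
\lambda=(a,b,c)\longmapsto\bigl(-t-P_{uu}(0,\lambda),\ -c-P_u(0,\lambda),\ P_{uuu}(0,\lambda)\bigr)
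\]
sends $\Lambda$ into itself. If $\gamma=1$, replace its last component by the prescribed value of $c$. Let $\lambda_t$ be a fixed point, which exists by Brouwer's theorem. Then $\partial_uL_2(0,\lambda_t)=0$ and $H(0,\lambda_t)=-t$.

If $\gamma=1$, then $\tilde P_{uu}$ is $2c_0$-Lipschitz in $u$. If $\gamma>1$, then $\tilde P_{uuu}(0,\lambda_t)=0$, and $\tilde P_{uuu}$ is $(\gamma-1)$-H\"older in $u$ with constant $3c_0$. In both cases,
\[
\bigl|H(u,\lambda_t)+t-(1+\gamma)|u|^\gamma\bigr|\le3c_0|u|^\gamma .
\]
This proves the bounds on $H$. Integrating twice gives
\[
L_2(u,\lambda_t)-L_2(0,\lambda_t)\ge\tfrac15|u|^{2+\gamma}-\tfrac t2u^2 .
\]
The right side can be negative only when $|u|^\gamma<5t/2$. Hence $g(0,\lambda_t)\le\frac t2(5t/2)^{2/\gamma}\le4t^{1+2/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\textbf{Regularity.} The compact sets $\{g\le\delta\}$ decrease to $\M$ as $\delta\downarrow0$. It therefore suffices to prove $\rho\le C\|w\|$ in a neighborhood of each point of $\M$.

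First consider a point with $a<1$ and $|b|<1$. Nearby, $|\omega|\le2$, and every normal vector has $n_a\le0$ and $n_b=0$. Put $m_1=\E(U-\omega)$ and $m_2=\E(U-\omega)^2$. The $u$-derivatives of $P_a$ and $P_b$ are bounded by $c_0$ and are $c_0$-Lipschitz. Taylor's theorem gives
\[
w_b=-m_1+r_b,\qquad w_a=-\omega m_1-\tfrac12m_2+n_a+r_a,\qquad |r_a|,|r_b|\le c_0\rho .
\]
Thus $|m_1|\le\|w\|+c_0\rho$ and $m_2\le6(\|w\|+c_0\rho)$. Adding these yields $\rho\le8\|w\|$.

At every other point of $\M$, the inner minimizer is unique and has $H>0$. For $a=1$ this follows from $H\ge1-2c_0$. For $b=-1$, let $u$ be the smallest global minimizer. Comparing its value with that of $-u$ gives $u\ge-2c_0$. By \eqref{eq:der}, $u(|u|^\gamma+a)\ge1-2c_0$, which is impossible for $|u|\le1/2$. So $u>1/2$ and $u^\gamma+a>0$. Then $H(u',\lambda)\ge\gamma u^\gamma-2c_0>0$ for all $u'\ge u$, which proves the assertion. The case $b=1$ is symmetric.

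Near such a point, $\omega$ and $S(\lambda)$ lie in a fixed interval of length at most $1$ on which $H\ge\mu$ for some $\mu>0$. Hence $|U-\omega|\le|\partial_uL_2(z)|/\mu$ and $\rho\le2\|w\|/\mu$.

\textbf{Claim (1).} Here $L_1^*\ge0$. Take $t=(8\alpha)^{-\gamma/2}\le1/2$. Lemma~\ref{lem:test} gives $\alpha g(0,\lambda_t)\le t/2$ and $L_1(0,\lambda_t)=-t$. Therefore $\Ev(\alpha)\ge t/2\ge\alpha^{-\gamma/2}/16$.

\textbf{Claim (2).} Both choices of outer objective satisfy
\[
L_1(u,\lambda)-L_1(0,\lambda')\ge|u|^\beta-\|\lambda-\lambda'\| .
\]
Put $\Delta=\Ee(\alpha)$ and $t=(64\alpha)^{-\theta}$. Since $\theta\in[1/2,1]$, we have $t\le1/8$. The choice of $t$ gives $4\alpha t^{1+2/\gamma}=t^{\beta/\gamma}/16$. The set $\epi\mathcal L$ is closed, so there is $(u,\lambda)\in\M$ with $\|\lambda-\lambda_t\|\le\Delta$ and
\[
L_1(u,\lambda)\le\Gamma^\alpha(\lambda_t)+\Delta\le L_1(0,\lambda_t)+t^{\beta/\gamma}/16+\Delta .
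\]
Suppose that $\Delta<t/32$. Since $t\le t^{\beta/\gamma}$, the last two displays imply $|u|^\beta<t^{\beta/\gamma}/8$. On the other hand,
\[
0\le H(u,\lambda)\le H(u,\lambda_t)+2\Delta\le-t+4|u|^\gamma+2\Delta .
\]
This gives $|u|^\gamma\ge t/8$, and so $|u|^\beta\ge t^{\beta/\gamma}/8$, a contradiction. Hence $\Delta\ge t/32\ge2^{-11}\alpha^{-\theta}$.

\textbf{Claim (3).} Let $z^*=(u^*,\lambda^*)$ solve \eqref{P:bi}, and put $H^*=H(z^*)\ge0$. Take $t=(8\alpha)^{-1/2}$, and choose $\lambda_t$ with the same coordinate $c$ as $\lambda^*$. Define
\[
A(\lambda)=H(0,\lambda)=a+P_{uu}(0,\lambda),\qquad B(\lambda)=\partial_uL_2(0,\lambda)=b+c+P_u(0,\lambda).
\]
For fixed $c$, the map $(a,b)\mapsto(A,B)$ is the identity plus a $2c_0$-Lipschitz map. Since $A(\lambda_t)=-t$ and $B(\lambda_t)=0$,
\[
\|\lambda^*-\lambda_t\|\le2\bigl(|A(\lambda^*)|+|B(\lambda^*)|+t\bigr).
\]
For $\gamma=1$, the function $H$ is $3$-Lipschitz in $u$, and $|H|\le6$ when $|u|\le2$. Together with $\partial_uL_2(z^*)=0$, this gives $|A(\lambda^*)|\le H^*+3|u^*|$ and $|B(\lambda^*)|\le6|u^*|$. Thus $\|z^*-(0,\lambda_t)\|\le19(H^*+|u^*|)+2t$, and
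\[
L_1^*-L_1(0,\lambda_t)\ge H^*+|u^*|+t-c_0\bigl(19(H^*+|u^*|)+2t\bigr)\ge0.98\,t .
\]
Since $\alpha g(0,\lambda_t)\le t/2$, we obtain $\Ev(\alpha)\ge0.48\,t\ge\alpha^{-1/2}/16$.
\end{proof}

\end{document}
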